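# Variance-Reduced Algorithms for Channel Capacity and Mixture Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to compute the capacity of a channel with $m$ inputs and $n$ outputs, which equals the minimax excess log loss over $m$ distributions. For a channel of size $N$, the Blahut–Arimoto algorithm reaches accuracy $\varepsilon$ in time $O(N\ln m/\varepsilon)$. We develop a randomized algorithm, VRC, that returns an $\varepsilon$-optimal input distribution and an $\varepsilon$-optimal predictor for every channel in expected time
$$\tilde O\Big(N+\sqrt{N(m+n)/\varepsilon}\Big).$$
For a dense $n\times n$ channel, this is nearly linear whenever $\varepsilon\ge 1/n$. VRC simulates a primal-dual flow with variance-reduced updates that read one matrix entry each. Its sampling rates follow the local curvature, and the total work is amortized over the columns. Using VRC as a subroutine, we obtain the same complexity for maximum likelihood estimation of mixture proportions, and hence for the rate–distortion problem at a given slope.

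## 1 Introduction

Let $W$ be an $m\times n$ matrix whose rows $W_1,\dots,W_m$ are probability distributions. Its capacity is
$$C=\max_{p\in\Delta_m}\Big\{I(p):=\sum_i p_i\,\mathrm{KL}(W_i\|W^\top p)\Big\}=\min_{Q\in\Delta_n}\max_{i\in[m]}\mathrm{KL}(W_i\|Q).\tag{1}$$
The second equality is the redundancy–capacity theorem (Cover & Thomas, 2006). In learning terms, an optimal $Q$ is the predictor with the smallest worst-case excess log loss, and an optimal $p$ is a least favorable prior.

Write $N=\mathrm{nnz}(W)+m+n$. The algorithm of Blahut (1972) and Arimoto (1972) solves (1) to accuracy $\varepsilon$ with $O(\ln m/\varepsilon)$ passes over $W$. This gives the best worst-case bound with nearly linear dependence on $N$ that we know of in the literature.

Variance reduction has removed most of the full passes from bilinear games (Carmon et al., 2019), so it is natural to ask for the same here, together with an accelerated dependence on $\varepsilon$. The obstacle is that the log loss has unbounded derivatives. An output of small probability can force both tiny steps and large variance.

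We prove that (1) can be solved in expected time $\tilde O(N+\sqrt{N(m+n)/\varepsilon})$. Our algorithm runs in continuous time and samples each entry as often as its current contribution to the variance requires. These rates can be very large. However, a column can demand many samples only by making its output mass grow, and the logarithm of that mass has a small range.

We then extend the result to the mixture likelihood problem
$$\ell^*=\max_{p\in\Delta_m}\Big\{\ell(p):=\sum_{j=1}^n w_j\ln (A^\top p)_j\Big\},\tag{2}$$
where $A\ge0$ has no zero column and $w\in\Delta_n$. This covers the estimation of mixture proportions, log-optimal portfolios and the rate–distortion problem. A two-stage algorithm, VRM, solves (2) with polylogarithmically many calls to VRC.

## 2 Related Work

### 2.1 Channel Capacity

Matz & Duhamel (2004) and Yu (2010) modify the Blahut–Arimoto iteration to converge faster on some channels. Nakagawa et al. (2020) and Fasoulakis et al. (2024) refine its analysis. Sutter et al. (2015) smooth the dual problem, which keeps the $1/\varepsilon$ dependence. The function $-I$ is smooth relative to the entropy, but relative smoothness alone does not permit acceleration in general (Dragomir et al., 2022).

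### 2.2 Mixture Likelihood

The multiplicative (EM) iteration for (2), studied by Cover (1984), needs $O(\ln m/\varepsilon)$ passes (Zhao, 2023). For uniform $w$, the dual of (2) is proportionally fair packing, which Criado et al. (2022) solve in $\tilde O(1/\varepsilon)$ passes in our normalization. Tsai et al. (2024) give a stochastic method that takes time $\tilde O(m^2/\varepsilon^2)$.

### 2.3 Variance Reduction for Minimax Problems

Carmon et al. (2019) solve matrix games in time $\tilde O(N+\sqrt{N(m+n)}/\varepsilon)$, and Carmon et al. (2020) sample single entries and measure variance in local norms. We use the following further ideas from earlier work.

- Snapshot estimators are due to Johnson & Zhang (2013). Pulling the iterate toward a randomly refreshed snapshot, and the matching Lyapunov function, follow Alacaoglu & Malitsky (2022).
- Sampling every group regardless of its weight, to control corrections in $\ell_\infty$, is the group sampling of Yu et al. (2024). They minimize the maximal excess empirical risk for smooth Lipschitz losses, which excludes (1).
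- Charging sampling work to the growth of constraint loads appears in the packing and covering solver of Koufogiannakis & Young (2014).
- Our underlying flow is a regularized form of continuous-time accelerated mirror descent (Krichene et al., 2015). Even et al. (2021) drive an accelerated method by Poisson clocks.

### 2.4 Complexity Comparisons

| Algorithm | Problem | Time |
|---|---|---|
| Blahut–Arimoto | (1) | $O(N\ln m/\varepsilon)$ |
| Sutter et al. (2015) | (1) | $O(mn^2\sqrt{\ln m}/\varepsilon)$ |
| EM (Zhao, 2023) | (2) | $O(N\ln m/\varepsilon)$ |
| Tsai et al. (2024) | (2) | $\tilde O(m^2/\varepsilon^2)$ |
| **VRC, VRM** (Corollary 4.3, Theorem 5.2) | (1), (2) | $\tilde O\big(N+\sqrt{N(m+n)/\varepsilon}\big)$ |

Up to logarithms, our $\varepsilon$-dependent term is smaller than the cost of $\varepsilon^{-1/2}$ full passes by the factor $\sqrt{N/(m+n)}$. On dense square instances, our bound is $\tilde O(n^2+n^{3/2}/\sqrt\varepsilon)$. Interior-point methods take roughly matrix multiplication time on such instances (Lee et al., 2019), and remain preferable for very small $\varepsilon$.

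## 3 Preliminaries

### 3.1 Notation

We write $\Delta_m$ for the probability simplex. Logarithms, powers and quotients of vectors are entrywise. The notation $\tilde O$ hides powers of $\ln(N/\varepsilon)$, and $\varepsilon\in(0,1/2]$. Real arithmetic, comparisons, $\exp$, $\ln$ and uniform random draws have unit cost.

### 3.2 Definitions and Assumptions

Both (1) and (2) reduce to the regularized problem
$$\min_{z\ge0}\ \sum_{j=1}^n\Phi_j\big((W^\top z)_j+b\big)+\langle h,z\rangle+\lambda\sum_{i=1}^m(z_i\ln z_i-z_i),\tag{3}$$
where $\lambda,b\in(0,1]$ and $h\in\mathbb R^m$.

**Assumption 3.1.** The matrix $W$ is nonnegative, and each row sums to at most $1$.

**Assumption 3.2.** Each $\Phi_j$ has a derivative $\varphi_j$ on $(0,\infty)$, computable in constant time, with
$$0\le\varphi_j(s')-\varphi_j(s)\le\ln(s'/s)\qquad\text{for } s'\ge s>0.$$

The entropy term is strictly convex, superlinear and infinitely steep at zero. So (3) has a unique minimizer $z^*>0$, and
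$$Wu^*+h+\lambda\ln z^*=0,\qquad\text{where } q^*=W^\top z^*+b\mathbf 1,\quad u_j^*=\varphi_j(q_j^*).\tag{4}$$

**Assumption 3.3.** The minimizer satisfies $z^*\le\mathbf 1$.

We verify all three assumptions in both applications.

### 3.3 Bregman Setups

For positive vectors, let
$$\mathrm{KL}(x\|y)=\sum_i\Big(x_i\ln\frac{x_i}{y_i}-x_i+y_i\Big),\qquad B(x\|y)=\sum_j\int_{y_j}^{x_j}\big(\varphi_j(s)-\varphi_j(y_j)\big)\,ds.$$
Thus $B$ is the Bregman divergence of $\sum_j\Phi_j$. Assumption 3.2 gives $B\le\mathrm{KL}$ in each coordinate. We use the standard scalar bounds
$$\max\Big\{(\sqrt x-\sqrt y)^2,\ \frac{(x-y)^2}{2(x+y)}\Big\}\le\mathrm{KL}(x\|y)\le\frac{(x-y)^2}{y}.\tag{5}$$

## 4 Algorithm for Channel Capacity

VRC maintains a primal vector $z$, a vector $q$ that tracks $W^\top z+b\mathbf 1$, and snapshots $\tilde z,\tilde q$. Two features deal with the unbounded curvature.

**State-dependent sampling.** Entry $(i,j)$ is sampled more often as row $i$ contributes more relative to $\tilde q_j$. The pull toward the snapshot then absorbs all sampling noise, in every state.

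**Updates that are unbiased for $1/q_j$.** We update $q_j$ to $q_j/(1-\xi)$ rather than $q_j(1+\xi)$. Sampling rates scale like $1/q_j$, so this prevents noise from raising the expected work. The resulting bias in $q_j$ is of second order and costs a logarithmic factor.

### 4.1 Our Algorithm

Fix an accuracy parameter $M\ge\max\{10,N,1/\lambda,1/b\}$, and set
$$\theta=\min\Big\{1,\sqrt{\tfrac{\lambda N}{m+n}}\Big\},\quad a=\frac\theta\lambda,\quad \rho=1+\frac\theta2,\quad T=\frac{20\ln M}{\theta},\quad U=50\ln M,\quad c_j=1+\sum_iW_{ij}.$$
Note that $a\theta\ge1$, $\theta T\le U$ and $\sum_jc_j\le m+n$.

Write $u_j=\varphi_j(q_j)$ and $\tilde u_j=\varphi_j(\tilde q_j)$. Between events, the snapshots are constant and
$$\begin{aligned}\tfrac{d}{dt}\ln z&=-a(W\tilde u+h)-\theta\ln z-(\ln z-\ln\tilde z),\\ \tfrac{d}{dt}q&=\theta(W^\top\tilde z+b\mathbf 1-q)-(q-\tilde q).\end{aligned}\tag{6}$$
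These are $m+n$ uncoupled linear equations, so each coordinate can be evaluated on demand.

For each entry with $W_{ij}>0$, define the rate
$$\nu_{ij}=\frac{aW_{ij}}{\tilde q_j}\Big(32U\theta c_j(z_i+\tilde z_i)+2|q_j-\tilde q_j|\Big)\tag{7}$$
and the corrections
$$\sigma_{ij}=-\frac{aW_{ij}(u_j-\tilde u_j)}{\nu_{ij}},\qquad \xi_{ij}=\frac{\theta W_{ij}(z_i-\tilde z_i)}{\nu_{ij}\,q_j}.\tag{8}$$

> **Algorithm 1 (VRC).**
>
> 1. Initialize $z=\tilde z=\mathbf 1$ and $q=\tilde q=W^\top\mathbf 1+b\mathbf 1$.
> 2. For $t\in[0,T]$, follow (6), interrupted by these events.
>    - *Entry update* $(i,j)$, at rate $\nu_{ij}$: simultaneously set $z_i\leftarrow z_ie^{\sigma_{ij}}$ and $q_j\leftarrow q_j/(1-\xi_{ij})$.
>    - *Refresh*, at rate $\rho$: set $(\tilde z,\tilde q)\leftarrow(z,q)$.
>    - *Reset of column $j$*, as soon as $q_j/\tilde q_j\notin(1/2,2)$: replace both $q_j$ and $\tilde q_j$ by their arithmetic mean.
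>    - *Abort*, as soon as some $z_i\ge e^{U/2}$ or some $|\ln q_j|\ge U$. This test precedes any reset.
> 3. Return $z$.

The next lemma says that updates are small, and that their noise is bounded by the distance to the snapshot.

**Lemma 4.1.** *Suppose $q_j/\tilde q_j\in[1/2,2]$ for all $j$. Then $|\sigma_{ij}|\le1$, $|\xi_{ij}|\le\theta/16$, and*
$$\sum_{i,j}\nu_{ij}\Big(z_i\sigma_{ij}^2+\frac{8U}{\lambda}q_j\xi_{ij}^2\Big)\le\mathrm{KL}(z\|\tilde z)+\frac1\lambda B(\tilde q\|q).$$

### 4.2 Theoretical Guarantee

Appendix A contains the proofs for this section.

**Theorem 4.2.** *Under Assumptions 3.1–3.3, with probability at least $1-1/M$, Algorithm 1 returns $z$ with $\|z-z^*\|_1\le1/M$. It can be simulated exactly in expected time*
$$O\Big(\big(N+\sqrt{N(m+n)/\lambda}\big)\ln^3M\Big).$$

**Corollary 4.3.** *For every channel $W$, one can compute $p\in\Delta_m$ and $Q\in\Delta_n$ with*
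$$\max_i\mathrm{KL}(W_i\|Q)-I(p)\le\varepsilon$$
*in expected time $O\big((N+\sqrt{N(m+n)\ln(2m)/\varepsilon})\ln^3(N/\varepsilon)\big)$.*

**Remark 4.4.** The output of Corollary 4.3 is always correct, and only the running time is random. The bound does not depend on the smallest entry of $W$.

## 5 Algorithm for Mixture Likelihood

In this section $N=\mathrm{nnz}(A)+m+n$. We scale the columns so that $\max_iA_{ij}=1$, which shifts $\ell$ by a constant. We first allow a logarithmic dependence on $w_{\min}=\min_jw_j>0$, and remove it in Appendix B.3.

Call $v>0$ *feasible* if $\sum_jA_{ij}w_j/v_j\le1$ for all $i$, and put $\Gamma(v)=\sum_jw_j\ln v_j$. Jensen's inequality gives $\ell(p)\le\Gamma(v)$ for feasible $v$. For an optimal $p^*$, the first-order conditions show that $v^*=A^\top p^*$ is feasible. Hence $\Gamma(v^*)=\ell^*$ and $v^*\ge w$.

The function $-\ln s$ violates Assumption 3.2. We therefore truncate it, so that one call can lower a coordinate of $v$ by a factor of about two. This is a box-constrained step in logarithmic coordinates, as used for matrix scaling by Cohen et al. (2017).

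Let $\beta=1/\log_2(2/w_{\min})$. Let $\eta\le1/10$ be the largest power of $1/2$ with $150\eta\ln(2m/\eta)\le\beta\varepsilon$. Given a feasible $v$, consider (3) with
$$W_{ij}=\frac{A_{ij}w_j}{v_j},\quad \varphi_j(s)=-\min\Big\{1,\frac{w_j}{2s}\Big\},\quad h=\tfrac12\mathbf 1,\quad \lambda=\frac{\eta}{4\ln(2m)},\quad b=\eta w_{\min}.\tag{9}$$
Set $K=\lceil\beta^{-1}\ln(\ln(2m)/\eta)\rceil$ and $M=\max\{10,N,1/\lambda,1/(\eta b),2K+2\}$.

> **Algorithm 2 (VRM).**
>
> **Stage 1: dual descent.** Start from the feasible vector $v=\mathbf 1$ and repeat $K$ times:
>
> 1. Run VRC on (9) to obtain $z$.
> 2. Set $y_j=\min\{2,\ w_j/((W^\top z)_j+b)\}$ for each $j$.
> 3. Replace $v$ by $v^+=\|Wy\|_\infty\,v/y$.
>
> **Stage 2: primal recovery.** Run VRC on (9) once more to obtain $z$. Return $v$ and $p=(z+\frac\eta m\mathbf 1)/(\|z\|_1+\eta)$.

The vector $v^+$ is feasible by construction. We say that a call *succeeds* if it returns $z$ with $\|z-z^*\|_1\le1/M$.

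**Lemma 5.1.** *For feasible $v$, the instance (9) satisfies Assumptions 3.1–3.3. If also $v\le2\cdot\mathbf 1$ and the call succeeds, then $v^+\le2\cdot\mathbf 1$ and*
$$\Gamma(v^+)-\ell^*\le(1-\beta)\big(\Gamma(v)-\ell^*\big)+5\eta.$$

**Theorem 5.2.** *For every instance of (2), one can compute $p\in\Delta_m$ with $\ell(p)\ge\ell^*-\varepsilon$ in expected time $\tilde O(N+\sqrt{N(m+n)/\varepsilon})$.*

**Remark 5.3.** For a source $w$, distortion $d$ and slope $s\ge0$, take $A_{ij}=e^{-s\,d(j,i)}$. The minimum of mutual information plus $s$ times expected distortion equals $-\ell^*$ (Blahut, 1972). The test channel $P(i\mid j)\propto p_iA_{ij}$ has value at most $-\ell(p)$, so it is $\varepsilon$-optimal.

## 6 Conclusion

Channel capacity and mixture likelihood can both be solved in expected time $\tilde O(N+\sqrt{N(m+n)/\varepsilon})$, with no conditioning assumption. Our guarantees are in the real-arithmetic model. We have not studied finite precision or practical performance, and we do not know whether the second term is optimal.

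## A Analysis for Channel Capacity

### A.1 Preparations

Let $X_t=(z,q,\tilde z,\tilde q)$ be the state, and let $\tau\le T$ be the time at which the algorithm returns or aborts. Before $\tau$ we have
$$z_i,\tilde z_i<e^{U/2},\qquad |\ln q_j|,|\ln\tilde q_j|<U,\qquad q_j/\tilde q_j\in[1/2,2].$$
All rates are therefore bounded. The speed of $q$ is also bounded, so resets cannot accumulate.

For a continuously differentiable function $G$ of the state, define its generator
$$\mathcal LG=\dot G+\sum_{i,j}\nu_{ij}\,\Delta_{ij}G+\rho\,\Delta_{\rm ref}G.$$
Here $\dot G$ is the derivative along (6), while $\Delta_{ij}G$ and $\Delta_{\rm ref}G$ are the changes caused by an entry update and a refresh. Dynkin's formula for piecewise-deterministic processes (Davis, 1984) gives, for every real $\kappa$,
$$\mathbb E\,e^{\kappa\tau}G(X_\tau)=G(X_0)+\mathbb E\int_0^\tau e^{\kappa t}(\mathcal LG+\kappa G)\,dt+\mathbb E\sum_{\text{resets}}e^{\kappa t}\Delta G.\tag{10}$$

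Every $G$ used below is bounded up to time $\tau$, except for terms linear in $\ln z$ and $\ln\tilde z$. Since $|\sigma_{ij}|\le1$, those terms grow at most linearly with time and with the number of updates. That number is dominated by a Poisson variable, so the compensated jump sums are martingales and (10) applies.

**Proof of Lemma 4.1.** Between $q_j$ and $\tilde q_j$, the function $\varphi_j$ is monotone and $(2/\tilde q_j)$-Lipschitz. Therefore
$$|u_j-\tilde u_j|\le\frac{2|q_j-\tilde q_j|}{\tilde q_j},\qquad B(\tilde q\|q)\ge\frac14\sum_j\tilde q_j(u_j-\tilde u_j)^2.$$
For the second bound, $|\varphi_j(s)-u_j|$ rises from $0$ to $|\tilde u_j-u_j|$ with slope at most $2/\tilde q_j$, so its integral is at least the area of the corresponding triangle.

The second term of (7) now gives $|\sigma_{ij}|\le1$. The first term gives
$$|\xi_{ij}|\le\frac{\tilde q_j}{32Ua\,q_j}\le\frac1{16a}\le\frac\theta{16}.$$
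Using the first term again, together with $\sum_iW_{ij}\le c_j$,
$$\sum_{i,j}\nu_{ij}z_i\sigma_{ij}^2\le\sum_{i,j}\frac{aW_{ij}\tilde q_j(u_j-\tilde u_j)^2}{32U\theta c_j}\le\frac1\lambda B(\tilde q\|q).$$
Similarly, $c_j\ge1$, Assumption 3.1 and (5) give
$$\frac{8U}\lambda\sum_{i,j}\nu_{ij}q_j\xi_{ij}^2\le\sum_{i,j}\frac{W_{ij}\tilde q_j}{4q_j}\cdot\frac{(z_i-\tilde z_i)^2}{z_i+\tilde z_i}\le\mathrm{KL}(z\|\tilde z).\qquad\square$$

### A.2 Variance-Reduced Routine

Define
$$P=\mathrm{KL}(z^*\|z)+\tfrac1\lambda B(q\|q^*),\qquad \tilde P=\mathrm{KL}(z^*\|\tilde z)+\tfrac1\lambda B(\tilde q\|q^*),\qquad V=P+\tilde P.$$

**Lemma A.1.** $\mathbb E\,[e^{\theta\tau/2}V(X_\tau)]\le M^4$.

*Proof.* Consider an entry update $(i,j)$, and abbreviate its corrections by $\sigma,\xi$. Since $|\sigma|\le1$, it changes $\mathrm{KL}(z^*\|z)$ by
$$(z_i-z_i^*)\sigma+z_i(e^\sigma-1-\sigma)\le(z_i-z_i^*)\sigma+z_i\sigma^2.$$
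It changes $q_j$ by $d=q_j\xi+q_j\xi^2/(1-\xi)$, where $|d|\le2q_j|\xi|$. Since $q_j\le e^U$ and $q_j^*\ge b\ge e^{-U}$, Assumption 3.2 gives $u_j-u_j^*\le2U$. By $B\le\mathrm{KL}$ and (5), the change in $B(q\|q^*)$ is at most
$$(u_j-u_j^*)d+d^2/q_j\le(u_j-u_j^*)q_j\xi+8Uq_j\xi^2.$$

By (4), (6) and (8), the flow and the first-order jump terms combine to
$$\begin{aligned}\tfrac d{dt}\ln z_i+\sum_j\nu_{ij}\sigma_{ij}&=-a\big(W(u-u^*)\big)_i-\theta\ln\frac{z_i}{z_i^*}-\ln\frac{z_i}{\tilde z_i},\\ \tfrac d{dt}q_j+\sum_i\nu_{ij}q_j\xi_{ij}&=\theta\big(W^\top(z-z^*)\big)_j-\theta(q_j-q_j^*)-(q_j-\tilde q_j).\end{aligned}$$
Multiply these by $z_i-z_i^*$ and $(u_j-u_j^*)/\lambda$, respectively, and sum over all coordinates. The three pairs of terms contribute as follows.

- The terms containing $W$ cancel, because $a=\theta/\lambda$.
- The middle terms contribute at most $-\theta P$, because a symmetrized Bregman divergence dominates each of its two halves.
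- By the three-point identity, the last terms contribute exactly $\tilde P-P-\mathrm{KL}(z\|\tilde z)-B(\tilde q\|q)/\lambda$.

By Lemma 4.1, the last two negative terms absorb the second-order jump terms. Hence $\mathcal LP\le-\theta P+\tilde P-P$. Also $\mathcal L\tilde P=\rho(P-\tilde P)$, so
$$\mathcal LV\le-\tfrac\theta2V.$$
A reset cannot increase $V$, because $B(\cdot\|q^*)$ is convex. By (10), it remains to bound $V(X_0)$.

Assumption 3.3 gives $\mathrm{KL}(z^*\|\mathbf 1)\le m$. At time zero it also gives $q\ge q^*$ and $\|q-q^*\|_1\le m$, so $B(q\|q^*)\le m\ln\frac{m+1}b$. Thus $V(X_0)\le2M+4M^2\ln M\le M^4$. $\square$

### A.3 Amortized Sampling Cost

Fix a column $j$ and drop its index. Put
$$s=(W^\top z)_j,\qquad \tilde s=(W^\top\tilde z)_j,\qquad r=\tilde q/q\in[1/2,2],\qquad \delta=\ln(q/\tilde q).$$
Let $R$ be the number of resets of this column. From (6), (8) and Lemma 4.1,
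$$\mu:=\frac{\dot q}q+\sum_i\nu_i\xi_i=\theta\,\frac{s+b}q-\theta+r-1,\qquad \sum_i\nu_i\xi_i^2\le\frac{\theta^2}{16}\cdot\frac{s+\tilde s}q.\tag{11}$$

**Lemma A.2.** *For every column,*
$$\mathbb E R=O(U),\qquad \theta\,\mathbb E\int_0^\tau\frac{s+\tilde s}q\,dt=O(U),\qquad \mathbb E\int_0^\tau|\delta|\,dt=O(U).$$

*Proof.* We apply (10) with $\kappa=0$ to four functions.

*Step 1: $G=\ln q+\ln\tilde q$.* An entry update changes $\ln q$ by $-\ln(1-\xi)\ge\xi$. Using $r-1\ge\ln r$,
$$\mathcal LG\ge\mu-\rho\ln r\ge\theta s/q-2\theta.$$
A reset raises $G$ by $\ln\frac{(q+\tilde q)^2}{4q\tilde q}\ge\ln\frac98$. Since $G(X_\tau)-G(X_0)\le4U+1$,
$$\theta\,\mathbb E\int_0^\tau\frac sq\,dt+\ln\tfrac98\cdot\mathbb ER\le4U+1+2\theta T=O(U).$$

*Step 2: $G=\tilde s\,(1/q+1/\tilde q)$.* An entry update changes $1/q$ by exactly $-\xi/q$, so $\mathcal L(1/q)=-\mu/q$. A refresh turns $G$ into $2s/q$. Therefore
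$$\mathcal LG=-\frac{\tilde s\mu}q+\rho\Big(\frac{2s}q-G\Big)\le\frac{\tilde s}q\Big(\theta-r-\frac1r\Big)+\frac{3s}q\le\frac{3s-\tilde s}q.$$
Resets do not increase $G$, by convexity. Since $G\ge0$ and $G(X_0)\le2$,
$$\mathbb E\int_0^\tau\frac{\tilde s}q\,dt\le2+3\,\mathbb E\int_0^\tau\frac sq\,dt.$$
Steps 1 and 2 prove the first two claims.

*Step 3: $G=\ln\tilde q$.* Here $\mathcal LG=\rho\delta$, and a reset lowers $G$ by at most $\ln2$. Thus
$$\rho\,\mathbb E\int_0^\tau\delta\,dt\le2U+\ln2\cdot\mathbb ER=O(U).$$

*Step 4: $G=\delta_-^2$, where $\delta_-=\max\{-\delta,0\}$.* An entry update changes $\delta$ by some $d\ge\xi$ with $|d|\le2|\xi|$. It therefore changes $G$ by at most $-2\delta_-\xi+4\xi^2$. Refreshes and resets set $G$ to zero. If $\delta_->0$, then $r>1$ and $\mu\ge-\theta$. By (11) and $(\delta_--2\theta)^2\ge0$,
$$\mathcal LG\le2\theta\delta_--\delta_-^2+\frac{\theta^2(s+\tilde s)}{4q}\le-2\theta\delta_-+4\theta^2+\frac{\theta^2(s+\tilde s)}{4q}.$$
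Since $G(X_0)=0\le G(X_\tau)$, the second claim gives $\mathbb E\int_0^\tau\delta_-\,dt=O(U)$. The third claim follows from Step 3 and $|\delta|=\delta+2\delta_-$. $\square$

**Lemma A.3.** *Algorithm 1 can be simulated exactly with the following expected costs, conditional on the past:*

- *$O(U)$ per entry update;*
- *$O(UN)$ for initialization and for each refresh;*
- *$O(U(1+N_j))$ per reset of a column with $N_j$ nonzero entries.*

*Proof.* We store $W\tilde u$ and $W^\top\tilde z$. Along (6), each $\ln z_i$ and each $q_j$ has the form $\alpha_1+\alpha_2e^{-(1+\theta)t}$. It is monotone, and its value or the time at which it crosses a given level can be computed in constant time.

Split (7) between two kinds of clocks.

- Row $i$ rings at rate $32Ua\theta(z_i+\tilde z_i)\sum_jW_{ij}c_j/\tilde q_j$. It then draws $j$ with probability proportional to $W_{ij}c_j/\tilde q_j$.
- Column $j$ rings at rate $2a(c_j-1)|q_j-\tilde q_j|/\tilde q_j$. It then draws $i$ with probability proportional to $W_{ij}$.

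Binary trees of partial sums support these draws, and changes to single weights, in time $O(\ln N)$. A priority queue holds the next refresh and, for each row and column, its next ring and next boundary crossing.

Until its data change or its boundary is reached, a clock has a known intensity. This intensity has at most two monotone pieces and is at most $e^{O(U)}$. Since $T\le e^{O(U)}$, we can cut the time interval into $O(U)$ parts, on each of which the intensity is either at most $1/T$ or varies by at most a factor of two.

We draw the first ring by thinning (Lewis & Shedler, 1979). Parts of the first kind produce at most one proposal in total in expectation. On the other parts, each proposal is accepted with probability at least $1/2$. A draw thus takes expected time $O(U)$. We redraw a clock whenever its data change, which is exact because Poisson processes have independent increments.

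An entry update affects one row and one column. A reset affects one column and the $N_j$ rows that meet it. A refresh rebuilds everything. $\square$

### A.4 Convergence and Complexity

**Proof of Theorem 4.2.** We bound the probabilities of four bad events.

1. *Abort because $z_i\ge e^{U/2}$.* Then $V(X_\tau)\ge(e^{U/4}-1)^2\ge M^{24}$ by (5). By Lemma A.1, this has probability at most $M^{-20}$.

2. *Abort because $q_j\le e^{-U}$.* For $G=1/q+1/\tilde q$, equation (11) gives
$$\mathcal LG\le\frac1q\Big(\theta+1-r+\rho\Big(1-\frac1r\Big)\Big)\le2\theta G.$$
Resets do not increase $G$, so (10) with $\kappa=-2\theta$ gives $\mathbb EG(X_\tau)\le2e^{2\theta T}/b\le2M^{41}$. Over all columns, the probability is at most $2M^{-8}$.

3. *Abort because $q_j\ge e^U$.* The function $G=q+\tilde q$ is unchanged by resets. By (11) and $s,\tilde s\le me^{U/2}$,
$$\mathcal LG\le q\mu+2q\sum_i\nu_i\xi_i^2+\rho(q-\tilde q)\le\theta(s+b)+\frac{\theta^2}8(s+\tilde s)\le3\theta me^{U/2}.$$
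Hence $\mathbb EG(X_\tau)\le7Ume^{U/2}$. Over all columns, the probability is at most $7UM^{-23}$.

4. *No abort, but $V(X_T)>M^{-4}$.* By Lemma A.1, this has probability at most $M^8e^{-\theta T/2}=M^{-2}$.

These probabilities sum to at most $1/M$. Outside the four events, Cauchy–Schwarz and (5) give
$$\|z-z^*\|_1\le\sqrt V\big(2\sqrt m+\sqrt V\big)\le1/M.$$

For the running time, (7) gives
$$\sum_i\nu_{ij}\le ac_j\Big(64U\theta\,\frac{s+\tilde s}q+4|\delta|\Big).$$
By Lemma A.2, the expected number of entry updates is $O(aU^2(m+n))$. In expectation there are $O(U/\theta)$ refreshes and $O(U)$ resets per column. By Lemma A.3, the expected time is
$$O\Big(U^3\Big(\frac N\theta+\frac{\theta(m+n)}\lambda\Big)\Big).$$
Our choice of $\theta$ gives the stated bound. $\square$

**Proof of Corollary 4.3.** Apply Theorem 4.2 with
$$\varphi_j=\ln,\qquad h_i=-\sum_jW_{ij}\ln W_{ij},\qquad \lambda=\frac{\varepsilon}{8\ln(2m)},\qquad b=\frac\varepsilon{8n},\qquad M=\Big(\frac{8N}\varepsilon\Big)^2.$$
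Assumptions 3.1 and 3.2 clearly hold. Let $D_i(x)=\sum_jW_{ij}\ln(W_{ij}/x_j)$. Then (4) reads
$$D_i(q^*)=\lambda\ln z_i^*.$$
Since $q_j^*\ge W_{ij}z_i^*$, we have $D_i(q^*)\le-\ln z_i^*$. This forces $z_i^*\le1$, which is Assumption 3.3.

Together with Jensen's inequality, we now have $-\ln\|q^*\|_1\le D_i(q^*)\le0$. Consequently $S^*:=\|z^*\|_1\ge1-nb$ and $|D_i(q^*)|\le\ln(2m)$.

Suppose the call succeeds. Put
$$S=\|z\|_1,\qquad x=W^\top z+b\mathbf 1,\qquad p=\frac zS,\qquad Q=\frac x{S+nb}.$$
Then $S\ge1/2$, $S^*\le2S$, and $\|\ln(x/q^*)\|_\infty\le1/(Mb)\le\varepsilon/8$. Therefore
$$\max_i\mathrm{KL}(W_i\|Q)=\max_iD_i(x)+\ln(S+nb)\le\ln S+\frac{3\varepsilon}8.$$

For the lower bound, $W^\top z\le x$ gives $I(p)\ge\ln S+\sum_ip_iD_i(x)$. Using $\sum_iz_i^*\ln z_i^*\ge-S^*\ln(m/S^*)$, we get
$$I(p)\ge\ln S-\frac\varepsilon8-\frac1S\Big(\lambda S^*\ln(2m)+\frac{\ln(2m)}M\Big)\ge\ln S-\frac{5\varepsilon}8.$$
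So the gap is at most $\varepsilon$. It can be evaluated in time $O(N)$, and we repeat the algorithm until this test passes. $\square$

## B Analysis for Mixture Likelihood

### B.1 Optimization Error

Fix a feasible $v$. For the instance (9), Assumption 3.1 is the feasibility of $v$. Assumption 3.2 holds because the derivative of $\varphi_j$ with respect to $\ln s$ lies in $[0,1]$ almost everywhere.

Let $y_j^*=\min\{2,w_j/q_j^*\}$. By (4),
$$(Wy^*)_i=1+2\lambda\ln z_i^*,\qquad \langle z^*,Wy^*\rangle\le\langle q^*,y^*\rangle\le1.\tag{12}$$
If $z_i^*>1$, then $z_i^*(Wy^*)_i>1$, contradicting (12). So Assumption 3.3 holds and $Wy^*\le\mathbf 1$. In particular, $\bar v:=v/y^*$ is feasible.

**Lemma B.1.** *We have $\|z^*\|_1\le1+\eta$. Moreover, every $y'\in(0,2]^n$ with $Wy'\le\mathbf 1$ satisfies*
$$\sum_jw_j\ln y'_j\le\sum_jw_j\ln y_j^*+3\eta.$$

*Proof.* Let $S^*=\|z^*\|_1$ and $H=-\sum_iz_i^*\ln z_i^*\le S^*\ln m+1$. By (12),
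$$S^*\le1+2\lambda H\le1+\eta+\eta S^*/2.$$
Hence $S^*\le2$. This gives $2\lambda H\le\eta$, and then $S^*\le1+\eta$.

The number $y_j^*$ maximizes $w_j\ln y-q_j^*y$ over $y\in(0,2]$. Therefore
$$\sum_jw_j\ln\frac{y_j'}{y_j^*}\le\langle q^*,y'-y^*\rangle\le\langle z^*,\mathbf 1-Wy^*\rangle+2nb=2\lambda H+2nb\le3\eta.\qquad\square$$

### B.2 Stage 1: Dual Convergence

**Proof of Lemma 5.1.** The assumptions were verified above. On success, $\|z-z^*\|_1\le\eta b$, so $\|\ln(y/y^*)\|_\infty\le\eta$. Thus $\|Wy\|_\infty\le e^\eta$ and $v^+\le e^{2\eta}\bar v$. Moreover,
$$\bar v_j=\max\Big\{\frac{v_j}2,\ (A^\top z^*)_j+\frac{bv_j}{w_j}\Big\}\le1+3\eta.$$
Since $\eta\le1/10$, we get $v_j^+\le2$.

Take $y'=(v/v^*)^\beta$. Since $v_j/v_j^*\le2/w_{\min}$, we have $y'_j\le2$. By concavity, $y'\le\beta\,v/v^*+(1-\beta)\mathbf 1$, so the feasibility of $v^*$ and $v$ gives $Wy'\le\mathbf 1$. Lemma B.1 now yields
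$$\Gamma(v^+)\le\Gamma(v)-\sum_jw_j\ln y_j^*+2\eta\le\Gamma(v)-\beta\big(\Gamma(v)-\ell^*\big)+5\eta.\qquad\square$$

### B.3 Stage 2: Primal Recovery

**Proof of Theorem 5.2.** All $K+1$ calls succeed with probability at least $1/2$. Assume that they do. The uniform mixture shows that $\Gamma(\mathbf 1)-\ell^*\le\ln m$. By Lemma 5.1, the vector entering Stage 2 satisfies
$$g:=\Gamma(v)-\ell^*\le(1-\beta)^K\ln m+\frac{5\eta}\beta\le\frac{6\eta}\beta.$$

*The truncated columns have small weight.* Let $J=\{j:y_j^*=2\}$ in the last call. The vector $2v/(\mathbf 1+y^*)$ is feasible, so
$$\sum_jw_j\ln\frac{1+y_j^*}2\le g.$$
We have $\ln\frac{1+y}2\ge\frac12\ln y$ for all $y>0$, with a surplus greater than $1/17$ at $y=2$. Lemma B.1 with $y'=\mathbf 1$ gives $\sum_jw_j\ln y_j^*\ge-3\eta$. Therefore
$$\sum_{j\in J}w_j\le17\big(g+\tfrac32\eta\big)\le\frac{128\eta}\beta.$$

*The output is accurate.* For $j\notin J$, we have $q_j^*>w_j/2$ and $\bar v_j=v_jq_j^*/w_j$. Hence
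$$(A^\top z)_j\ge\frac{v_j}{w_j}\Big(q_j^*-b-\frac1M\Big)\ge(1-4\eta)\bar v_j.$$
For $j\in J$, the added vector $\frac\eta m\mathbf 1$ contributes at least $\eta/m\ge\eta\bar v_j/(2m)$ to column $j$. The normalizer satisfies $\|z\|_1+\eta\le1+3\eta$. Since $\Gamma(\bar v)\ge\ell^*$,
$$\Gamma(v)-\ell(p)\le g-\ln(1-4\eta)+3\eta+\frac{128\eta}\beta\ln\frac{2m}\eta\le\varepsilon.$$
This gap can be evaluated in time $O(N)$, and we repeat the algorithm until the test passes. Theorem 4.2 gives the claimed time, up to powers of $\ln(1/w_{\min})$.

*Removing the dependence on $w_{\min}$.* Replace $w$ by $w'=(1-\gamma)w+\gamma\mathbf 1/n$, where $\gamma=\varepsilon/\ln(2m/\varepsilon)$. For $p\in\Delta_m$, let $\hat p=(1-\varepsilon)p+\varepsilon\mathbf 1/m$.

Passing from $p$ to $\hat p$ lowers either objective by at most $2\varepsilon$. Every entry of $A^\top\hat p$ lies in $[\varepsilon/m,1]$, so the two objectives differ by at most $\varepsilon$ at $\hat p$. Thus, if $p$ is $\varepsilon$-optimal for $w'$, then $\hat p$ is $7\varepsilon$-optimal for $w$. Since $\ln(1/w'_{\min})=O(\ln(N/\varepsilon))$, replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. $\square$
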